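# How Many Coefficients Does Distribution to Real Regression Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Double-Basis estimator of Oliva et al. [1] reduces a sample set of $n$ points to $S$ projection coefficients and regresses on them. It was proposed, in part, as a way of learning general statistical procedures. We ask how large $S$ must be for this to be possible, that is, for the estimator to approach the Bayes predictor for every bounded mapping and every measure on a Sobolev class of input densities. For the trigonometric basis we determine the answer up to logarithmic factors, in every dimension and for every anisotropic smoothness. With smoothness $s$ in dimension $l$, the threshold is $S=n^\theta$, where

$$\theta=\min\Big\{1,\ \max\Big\{\frac{2l}{2s+l},\ \frac{l}{l+2}\Big\}\Big\}.$$

For moderate smoothness this is the square of the number of coefficients that is optimal for density estimation. Smoothness beyond $s=2+l/2$ does not lower it. Below the threshold, the coefficients can be asymptotically useless for a task that the sample solves perfectly. Above it, we find the rate at which the loss vanishes.

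## 1 Introduction

Many statistical procedures are now learned from simulations. One generates sample sets with known answers, compresses each set to a vector of averages, and fits a regression to these vectors. More simulations improve the regression, but they cannot restore what the compression discarded.

This paper measures that loss in the distribution to real regression (DRR) model of [1]. A distribution $P$ is drawn from a measure $\Phi$ on a Sobolev class $\mathcal I$, and one observes

$$\mathcal X=(X_1,\dots,X_n),\quad X_j\overset{iid}{\sim}P,\qquad Y=f(P)+\epsilon .$$

The Double-Basis estimator is trained on $N$ such pairs, and it sees each sample set only through $S$ empirical projection coefficients. In [1], $S$ is tuned for density estimation and the risk is bounded for very smooth $f$. The estimator is then used for model selection and parameter estimation, where it competes with procedures that see the whole sample. This raises a question: *how many coefficients must it keep in order to be able to match every such procedure?*

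The answer depends on the fact that densities in $\mathcal I$ may vanish. The coefficients have a natural resolution, corresponding to cells of volume $1/S$, and the density level $S/n$ puts one sample point in each cell. We show that the coefficients behave differently on the two sides of this level. Where the density is higher, they cannot see small displacements of the points. Where it is lower, they locate individual points far more precisely than their nominal resolution, even when the rest of the domain is crowded. They become sufficient once the densities of the class vary slowly on the scale of a cell wherever they exceed this level.

## 2 Related Work

Rates for DRR were obtained in [1, 2], and for kernel ridge regression on embedded distributions in [3, 4]. These results assume regularity of $f$ and bound the error relative to $f$. We allow any bounded $f$ and compare with the best predictor based on the sample.

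Exact or uniform representation of set functions by sums of continuous features requires a dimension at least linear in $n$ [5]; see [6] for recent lower bounds. Conversely, Prony's method recovers point sets from their moments [7]. On the statistical side, growing families of Fourier features [8] and learned summaries [9] can recover the Fisher information of regular parametric models.

The closest result is that of Barron and Sheu [10]. They approximate a univariate density whose logarithm has smoothness $s$ by an $S$-dimensional trigonometric exponential family, with Kullback–Leibler error $O(S^{-2s})$. For such densities it follows that $S\gg n^{1/(2s)}$ coefficients are asymptotically sufficient. We show that this exponent is wrong for $\mathcal I$ whenever $s>1/2$. Ray and Schmidt-Hieber [11] quantify the effect of small densities on a different comparison, that of a sample with Gaussian white noise. They also discuss the special role of smoothness two near a zero.

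Several of our tools are borrowed. Nonnegative polynomials vanishing at the unknown points are standard in super-resolution [12, 13], and part (c) of our theorem is a version of the argument in [7]. The gradient estimate in Lemma 4.4 is Glaeser's [14]. Lemma 4.3 uses integration by parts in the style of Malliavin calculus [15], together with a known comparison of transport and negative Sobolev distances [16].

## 3 Double-Basis Estimator

Let $\Lambda=[-\frac12,\frac12]$ and identify $\Lambda^l$ with the torus. Let $\varphi_0=1$, and for $j\ge1$ let $\varphi_j(x)=\sqrt2\cos 2\pi jx$ and $\varphi_{-j}(x)=\sqrt2\sin2\pi jx$. Write $\varphi_\alpha$, $\alpha\in\mathbb Z^l$, for their tensor products. We identify $P$ with its density $p$ and put $a_\alpha(p)=\int\varphi_\alpha p$. As in [1],

$$\mathcal I=\Big\{p:\ \sum_\alpha a_\alpha(p)^2\kappa_\alpha^2<A,\ \|p\|_2^2\le A\Big\},\qquad \kappa_\alpha^2=\sum_{i=1}^l(\nu_i|\alpha_i|)^{2\gamma_i}.$$

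Order the coordinates so that $\gamma_1=\max_i\gamma_i$, and let $\gamma^{-1}=\sum_i\gamma_i^{-1}$. For $t\ge1$ put

$$M_t=\{\alpha:\kappa_\alpha\le t\},\qquad t_i=t^{1/\gamma_i},\qquad S=|M_t|\asymp t^{1/\gamma}.$$

Let $\mathcal V_t$ be the real span of $\{\varphi_\alpha\}_{\alpha\in M_t}$. Since $\kappa_\alpha$ depends only on the $|\alpha_i|$, both $\mathcal I$ and $\mathcal V_t$ have the same description in terms of complex exponentials.

The estimator first computes

$$T(\mathcal X)=\Big(\frac1n\sum_{j=1}^n\varphi_\alpha(X_j)\Big)_{\alpha\in M_t}.$$

It then performs minimum-norm least squares on $D$ random features $\cos(\omega_i^\top T+b_i)$, with independent $\omega_i\sim\mathcal N(0,\sigma^{-2}I_S)$ and $b_i\sim\mathrm{Unif}[0,2\pi]$. Let $\hat f$ be its prediction, clipped to $[-1,1]$.

### 3.1 Limiting Risk

**Proposition 3.1.** *Suppose that $|f|\le1$, $\mathbb E[\epsilon\mid P,\mathcal X]=0$ and $\mathbb E\epsilon^2<\infty$. For almost every sequence of random features,*

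$$\lim_{D\to\infty}\lim_{N\to\infty}\mathbb E\big(\hat f(\mathcal X)-f(P)\big)^2=\mathbb E\big(\mathbb E[f(P)\mid T]-f(P)\big)^2 .$$

The proof is in the Appendix. No predictor based on $T$ has smaller risk than this limit. The best predictor based on the whole sample is $\mathbb E[f(P)\mid\mathcal X]$. Hence the worst excess risk that no amount of training removes is

$$\Delta(n,t)=\sup_{\Phi,\ |f|\le1}\mathbb E\big(\mathbb E[f(P)\mid\mathcal X]-\mathbb E[f(P)\mid T]\big)^2\in[0,1].$$

## 4 Theory

### 4.1 Assumptions

**A.1** *Sobolev inputs.* $\Phi$ is any probability measure on $\mathcal I$.

**A.2** *Bounded mapping.* $f:\mathcal I\to[-1,1]$ is measurable.

**A.3** *Radius.* $A\ge A_0$, a constant depending only on $l$ and the $\nu_i,\gamma_i$.

Assumption A.3 lets the densities vanish, and it is used only in the lower bounds.

Throughout, $L=\log n$ and $n$ is sufficiently large. Positive constants $c,C$ depend only on the parameters of $\mathcal I$ and may change from line to line. Those in Section 4.3 do not depend on $A$.

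### 4.2 Convergence Rate

Let

$$\theta=\min\Big\{1,\ \max\Big\{\frac2{2\gamma+1},\ \frac{\gamma_1}{\gamma_1+2\gamma}\Big\}\Big\}.$$

Note that $\theta<1$ exactly when $\gamma>1/2$.

**Theorem 4.1.** *Under A.1–A.3 there are constants $b,c,C>0$ such that the following hold.*

*(a) If $S\log n=o(n^\theta)$, then $\Delta(n,t)\to1$.*

*(b) If $\gamma>1/2$ and $n^\theta\log^bn\le S\le cn/\log n$, then*

$$\frac{c}{\log n}\cdot\frac{n^2}{S^{2\gamma+1}}\ \le\ \Delta(n,t)\ \le\ \log^bn\cdot\frac{n^2}{S^{2\gamma+1}} .$$

*The upper bound holds, and tends to zero, for all $S\ge n^\theta\log^bn$.*

*(c) If $S\ge Cn$, then $\Delta(n,t)=0$.*

The choice in [1] is $S\asymp n^{1/(2\gamma+1)}$, which always falls under (a).

The proof has two halves. For the lower bounds, we show that a dense background of points hides small displacements, and we apply this to two pairs of densities. For the upper bounds, we factor an approximate likelihood into an exponential-family term and a term involving only the points in sparse regions. We then show that $T$ determines both.

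We begin with the reductions. Let $\mathrm{TV}_{\mathcal X}(p,p')$ and $\mathrm{TV}_T(p,p')$ be the total variation distances between the laws of $\mathcal X$, and of $T$, under $p$ and $p'$. Let $\delta(p)$ be the distance in $L_2(\Lambda^{ln})$ from $\sqrt{p^{\otimes n}}$ to the subspace of functions of $T$.

**Lemma 4.2.**

*(i) For $p,p'\in\mathcal I$, we have $\sqrt{\Delta}\ge \mathrm{TV}_{\mathcal X}(p,p')-\mathrm{TV}_T(p,p')$.*

*(ii) $\Delta\le16\sup_{p\in\mathcal I}\delta(p)^2$.*

*(iii) Let $q$ be a density and $\mathcal E\subseteq\Lambda^{ln}$ a $\sigma$-compact set. Suppose that $q^{\otimes n}(\mathbf x')=q^{\otimes n}(\mathbf x)$ whenever $\mathbf x\in\mathcal E$ and $T(\mathbf x')=T(\mathbf x)$. Then*

$$\delta(p)\le\sqrt n\,\|\sqrt p-\sqrt q\|_2+P^n(\mathcal E^c)^{1/2}.$$

*Proof.* (i) Let $\Phi$ be uniform on $\{p,p'\}$, with $f(p)=1$ and $f(p')=-1$. The $L_1$ norms of $\mathbb E[f\mid\mathcal X]$ and $\mathbb E[f\mid T]$ are the two total variation distances. Their difference is at most the $L_2$ distance between these predictors.

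(ii) Let $r_p=\sqrt{p^{\otimes n}}$, and let $s_p$ be its conditional expectation given $T$ under Lebesgue measure. For fixed $\mathbf x$, regard $r$ and $s$ as elements of $L_2(\Phi)$. Let $\bar r,\bar s$ be their normalizations, with $\bar s=0$ if $s=0$.

The marginal density of $\mathcal X$ is $\|r\|^2$, and the Bayes predictor is $\int f\bar r^2d\Phi$. The predictor $\int f\bar s^2d\Phi$ depends only on $T$. The two differ by at most

$$\|\bar r-\bar s\|\,\|\bar r+\bar s\|\le4\|r-s\|/\|r\|.$$

Square, multiply by $\|r\|^2$, and integrate over $\mathbf x$.

(iii) The Borel function $\sqrt{q^{\otimes n}}\,\mathbf 1\{T\in T(\mathcal E)\}$ is constant on the fibres of the continuous map $T$, so it is a measurable function of $T$. Compare it with $\sqrt{p^{\otimes n}}$, and use the subadditivity of squared Hellinger distance over products. ∎

### 4.3 Lower Bounds

**Lemma 4.3.** *There is a constant $C_0\ge4$ with the following property. Let $p,p'\ge\rho$ be continuous densities that depend only on $x_1$, with distribution functions $F_p,F_{p'}$ in that variable. If $n\rho\ge C_0SL$, then*

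$$\mathrm{TV}_T(p,p')\le Ct_1\sqrt{n/\rho}\ \|F_p-F_{p'}\|_2+n^{-\gamma-1}.$$

*Proof.* Let $e(x)$ be the vector of those $\varphi_\alpha(x)$ with $\alpha\in M_t$ and $\alpha_1\ne0$. If there are none, then $\mathrm{TV}_T=0$. Identify a vector $g$ with the function $g^\top e$. The derivative $\partial_1$ maps $\mathcal V_t$ into the span of $e$ with norm at most $Ct_1$. Also $|e|^2\le S$ and $|\partial_1e|^2\le Ct_1^2S$.

*Step 1: uniform points absorb a shift.* Let $U_1,\dots,U_m$ be independent and uniform on $\Lambda^l$, with $m\ge S$. Put

$$Z=\Big(\sum_j\varphi_\alpha(U_j)\Big)_{\alpha\in M_t},\qquad w_g=\Big(\int g\,\partial_1\varphi_\alpha\Big)_{\alpha\in M_t}.$$

We claim that for every fixed $g$,

$$\mathrm{TV}(Z+w_g,Z)\le Ct_1|g|/\sqrt m+2Se^{-m/(48S)}.\tag{1}$$

Let $B$ be the matrix with rows $m^{-1/2}e(U_j)^\top$, and let $G=B^\top B$. Then $G$ is a sum of independent positive semidefinite matrices of norm at most $S/m$, and $\mathbb EG=I$. The matrix Chernoff inequality [17, Theorem 1.1] gives

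$$\mathbb P(\|G-I\|>1/4)\le2Se^{-m/(48S)}.$$

Let $\chi$ equal $1$ when $\|G-I\|\le1/4$ and $0$ when $\|G-I\|\ge1/2$, and let it be linear in $\|G-I\|$ in between. Write $\nabla_j$ for differentiation in the first coordinate of $U_j$, and $\nabla=(\nabla_1,\dots,\nabla_m)$.

On the set $\{\|G-I\|\le1/2\}$, define $\psi=G^{-1}g$ and $V=m^{-1/2}B\psi$, so that $V_j=\psi(U_j)/m$. The identity $G\psi=g$ gives $V\cdot\nabla Z=w_g$. On the same set,

$$|\psi|\le2|g|,\qquad \|BG^{-1}\|\le\sqrt2,\qquad |V|^2\le2|g|^2/m.$$

Differentiating $V$ gives

$$\sqrt m\,\nabla_jV=(I-BG^{-1}B^\top)(\nabla_jB)\psi-BG^{-1}(\nabla_jB)^\top B\psi .$$

The matrix $I-BG^{-1}B^\top$ is an orthogonal projection, and

$$\sum_j|(\nabla_jB)\psi|^2=\frac1m\sum_j\partial_1\psi(U_j)^2\le Ct_1^2|g|^2,$$

$$\sum_j|(\nabla_jB)^\top B\psi|^2=\frac1{m^2}\sum_j|\partial_1e(U_j)|^2\psi(U_j)^2\le Ct_1^2\frac Sm|g|^2 .$$

The derivative of $B$ along any unit vector of $\mathbb R^m$ has norm at most $Ct_1\sqrt{S/m}$, so $|\nabla\chi|\le Ct_1$ almost everywhere. Thus $W=\chi V$, extended by zero, is a periodic Lipschitz field with

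$$\mathbb E(\operatorname{div}W)^2\le\mathbb E\sum_j|\nabla_jW|^2\le Ct_1^2|g|^2/m .$$

The first inequality follows from Parseval's identity and Cauchy–Schwarz at each frequency.

For smooth $H$ with $|H|\le1$, integration by parts gives

$$\frac d{ds}\mathbb E[\chi H(Z+sw_g)]=\mathbb E\big[W\cdot\nabla (H(Z+sw_g))\big]=-\mathbb E[H(Z+sw_g)\operatorname{div}W].$$

Integrating over $s\in[0,1]$ and accounting for the event $\{\chi\ne1\}$ proves (1).

*Step 2: coupling.* Write $p=\rho/2+(1-\rho/2)q$, and define $q'$ from $p'$ in the same way. Then $q,q'\ge\rho/2$. Each sample consists of $m\sim\mathrm{Bin}(n,\rho/2)$ uniform points and $n-m$ points drawn from $q$ or $q'$.

Couple the latter points so that they agree in coordinates $2,\dots,l$, and so that their first coordinates $y_j,y_j'$ are quantile coupled. The Appendix shows that

$$\mathbb E(y_j-y_j')^2\le\frac2\rho\|F_q-F_{q'}\|_2^2\le\frac8\rho\|F_p-F_{p'}\|_2^2.\tag{2}$$

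The contributions of these points to $nT$ differ by $w_g$, where

$$g=\sum_jg_j,\qquad g_j=\int_{y_j}^{y_j'}e(y,X_{j2},\dots,X_{jl})\,dy .$$

We have $|g_j|^2\le S(y_j-y_j')^2$ and $\mathbb Eg_j=\int(F_q-F_{q'})(x_1)e(x)\,dx$. Independence and Bessel's inequality give

$$\mathbb E[|g|^2\mid m]\le(4n^2+8nS/\rho)\|F_p-F_{p'}\|_2^2\le12n^2\|F_p-F_{p'}\|_2^2 .$$

Finally, $m\ge n\rho/4$ except with probability $e^{-n\rho/16}$. Apply (1) conditionally on $m$ and the coupled points, and take expectations. For $C_0$ large, the exceptional probabilities sum to at most $n^{-\gamma-1}$. ∎

We also need two elementary bounds for the full sample, proved in the Appendix. If $p'=p(1+\psi)$ with $|\psi|\le1$, and $J=n\int\psi^2p$, then

$$\mathrm{TV}_{\mathcal X}\ge1-e^{-J/12},\qquad\text{and}\qquad \mathrm{TV}_{\mathcal X}\ge c\sqrt J\ \text{ if }\ \|\psi\|_\infty^2\le J\le1.\tag{3}$$

**First pair: a ripple on a low plateau.** Suppose that $\rho:=2C_0SL/n\le1$. Fix a smooth periodic density $q_0$ that vanishes on $[0,\frac12]$, and a smooth function $\xi\not\equiv0$ supported in $(0,\frac12)$. For $K>0$, and $\lambda$ at least a large constant, put

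$$k=\lceil\lambda t_1\rceil,\qquad r(y)=\frac{\xi(y)\sin2\pi ky}{k},\qquad\varepsilon=\sqrt{K\rho/n},$$

$$p=\rho+(1-\rho)q_0(x_1),\qquad p'=p+\varepsilon\,\dot r(x_1),$$

where $\dot r$ is the derivative of $r$. Then $\|r\|_2\le C/k$, $\|\dot r\|_\infty\le C$ and $\|\dot r\|_2\ge c$. Interpolation between integer derivatives gives

$$\Big(\sum_\alpha a_\alpha(\dot r)^2\kappa_\alpha^2\Big)^{1/2}\le Ck^{\gamma_1}\le C\lambda^{\gamma_1}t.$$

Assume that

$$K\le\sqrt L,\qquad K\lambda^{2\gamma_1}\le\frac n{\rho t^2}\asymp\frac{n^2}{S^{2\gamma+1}L}.\tag{4}$$

Then $(\varepsilon/\rho)^2\le K/L\to0$, so $p'\ge\rho/2$. Also $\varepsilon\lambda^{\gamma_1}t\le1$, so $p,p'\in\mathcal I$ by A.3. In (3) we have $J\asymp K$ and $\|\psi\|_\infty^2\le CK/L$. Lemma 4.3, with $\rho/2$ in place of $\rho$, gives

$$\mathrm{TV}_T(p,p')\le C\sqrt K/\lambda+n^{-\gamma-1}.\tag{5}$$

**Second pair: the depth of a valley.** Suppose that $St_1^2L=o(n)$, and let

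$$h_0=\max\{(C_0SL/n)^{1/2},\,n^{-1/3}\}.$$

Since $S\ge ct_1$, we have $t_1h_0\to0$. Hence $h=(h_0/t_1)^{1/2}$ satisfies

$$t_1h\to0,\qquad nh^2\ge C_0SL,\qquad nh^3\to\infty .$$

Let $K\to\infty$ so slowly that $K=o(nh^3)$ and $K^{7/2}t_1h\to0$. Put $\varepsilon=\sqrt{Kh/n}=o(h^2)$ and

$$p=1-(1-h^2)\cos2\pi x_1,\qquad p'=p+\varepsilon\cos2\pi x_1 .$$

Both densities lie in $\mathcal I$, and $p\asymp h^2+x_1^2$. Thus $J\asymp n\varepsilon^2/h=K$, and (3) gives $\mathrm{TV}_{\mathcal X}(p,p')\to1$.

Fix a continuous function $\zeta$ supported in $[-4,4]$, with $|\zeta|\le1$, $\zeta=1$ on $[-1,1]$, and $\int\zeta=0$. With $\lambda=K^2$, define the intermediate density

$$p''=p'-\varepsilon\,\zeta\big(x_1/(\lambda h)\big)\ge h^2 .$$

We have $|p''-p|\le C\varepsilon x_1^2$ when $|x_1|\le\lambda h$, and $|p''-p|\le2\varepsilon$ elsewhere. Therefore

$$\mathrm{TV}_{\mathcal X}(p,p'')^2\le n\int\frac{(p''-p)^2}{p}\le\frac{Cn\varepsilon^2}{\lambda h}=\frac CK .$$

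Moreover, $\|F_{p'}-F_{p''}\|_2\le C\varepsilon(\lambda h)^{3/2}$. The triangle inequality and Lemma 4.3 with $\rho=h^2$ give

$$\mathrm{TV}_T(p,p')\le CK^{-1/2}+CK^{7/2}t_1h+n^{-\gamma-1}\to0 .$$

*Proof of Theorem 4.1(a).* The hypothesis implies $SL=o(n)$.

If $\theta\le2/(2\gamma+1)$, then the right side of the second condition in (4) tends to infinity. Use the first pair with $K=\lambda\to\infty$ slowly. Otherwise $\theta=\gamma_1/(\gamma_1+2\gamma)$, so $St_1^2L\asymp S^{1/\theta}L=o(n)$, and we use the second pair.

In both cases $\mathrm{TV}_{\mathcal X}\to1$ and $\mathrm{TV}_T\to0$. Apply Lemma 4.2(i). ∎

*Proof of the lower bound in Theorem 4.1(b).* Use the first pair with $\lambda$ a large constant and $K=c_1n^2/(S^{2\gamma+1}L)$. Then $K\le c_1$, and (4) holds if $c_1$ is small. Since $S\le n$, we have $n^{-\gamma-1}=o(\sqrt K)$. Now (3), (5) and Lemma 4.2(i) give $\sqrt\Delta\ge c\sqrt K$. ∎

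### 4.4 Upper Bounds

*Proof of Theorem 4.1(c).* If $S\ge Cn$, then $M_t$ contains a box $\{|\alpha_i|\le d_i\}$, where the $d_i$ are positive integers with $\prod_i d_i\ge n$. Put $z_i=e^{2\pi\mathrm ix_i}$.

For $\mathbf x=(x^{1},\dots,x^{n})$ in an open set of full measure, there are polynomials $\ell_j$, of degree less than $d_i$ in each $z_i$, with $\ell_j(x^{k})=\mathbf 1\{j=k\}$. This holds because the evaluation determinant of $n$ distinct monomials is a nonzero analytic function of $\mathbf x$.

Suppose that $T(\mathbf x')=T(\mathbf x)$. The functions $1-\sum_j\ell_j$ and $(z_i-z_i(x^{j}))\ell_j$ vanish on $\mathbf x$, and their squared moduli lie in $\mathcal V_t$. They therefore vanish at every point $y$ of $\mathbf x'$. The first shows that $\ell_j(y)\ne0$ for some $j$, and the others then show that $y=x^{j}$.

Summing $|\ell_j|^2$ over both samples shows that each $x^{j}$ occurs exactly once in $\mathbf x'$. So $\mathbf x'$ is a permutation of $\mathbf x$. Apply Lemma 4.2(iii) with $q=p$, and then Lemma 4.2(ii). ∎

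It remains to prove the upper bound in (b). By (c) we may assume that $S\le Cn$. Put

$$\beta=\min\Big\{1-\frac1{2\gamma},\frac2{\gamma_1}\Big\},\qquad v=tL^{-6\gamma_1},\qquad u=vL^{-2/\beta},\qquad\rho=\frac{u^{1/\gamma}}n .$$

Then $\theta=1/(1+\beta\gamma)$. For $b$ large, the hypothesis $S\ge n^\theta L^b$ gives $u^{1/\gamma}\ge n^\theta$, which is equivalent to $\rho\ge u^{-\beta}$. Writing $v_i=v^{1/\gamma_i}$, we thus have

$$v^{-\beta}L^2\le\rho,\qquad n^{-1}\le\rho\le1,\qquad n\rho\le\prod_iv_i=v^{1/\gamma}\le n.\tag{6}$$

By the choice of $v$, every real trigonometric polynomial of degree $O(v_iL^5)$ in each $x_i$ lies in $\mathcal V_t$. We write $|z|_v=\max_iv_i|z_i|$, using the shortest representative for differences on the torus.

Fix $p\in\mathcal I$, with complex Fourier coefficients $c_\alpha$. Cauchy–Schwarz gives, for $j\ge1$,

$$\sum_{2^{j-1}<\kappa_\alpha\le2^j}|c_\alpha|\le C2^{-j(1-1/(2\gamma))}\le C2^{-j\beta}.\tag{7}$$

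In particular, $p$ is bounded and Hölder continuous with some positive exponent, uniformly over $\mathcal I$.

**Lemma 4.4.**

*(i) If $p(x)\le\rho L^2$ and $|y-x|_v\le1$, then $p(y)\le C\rho L^2$.*

*(ii) There is $\tau\in\mathcal V_t$ with $\|p-e^\tau\|_2\le C/v$ and $\|\nabla\tau\|_\infty\le CnL^3$.*

*Proof.* Let $p_v$ be the partial sum of $p$ over $M_v$, and let $w=p_v/\rho$, an entire function. Since $2/\gamma_1\ge\beta$, (6) and (7) give

$$\sum_\alpha|c_\alpha|\min\{1,\kappa_\alpha/v\}^{2/\gamma_1}\le Cv^{-\beta}L\le C\rho/L.\tag{8}$$

Hence $\|p-p_v\|_\infty\le\rho$, and so $w\ge-1$ at real points.

For $\alpha\in M_v$ we have $|\alpha_i|/v_i\le C(\kappa_\alpha/v)^{1/\gamma_1}$. For real $x$ and complex $z$ with $|z|_v\le1$, it follows from (8) that

$$|w(x+z)-w(x)-z\cdot\nabla w(x)|\le\frac C\rho\sum_{\alpha\in M_v}|c_\alpha||\alpha\cdot z|^2\le|z|_v^2 .$$

Take a real step $\pm1/v_i$ in coordinate $i$ and use $w\ge-1$. This yields $|\partial_iw(x)|\le v_i(w(x)+2)$. Consequently,

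$$|w(x+z)-w(x)|\le(l+1)(w(x)+2)|z|_v\qquad(|z|_v\le1).\tag{9}$$

Together with $\|p-p_v\|_\infty\le\rho$, this proves (i).

For (ii), let $\Psi(w)=w+e^{-w}$. For real $w\ge-1$ we have $\Psi(w)\ge\max\{1,w\}\ge(w+2)/3$. Also $|\Psi'|\le9$ on the half-plane $\{\operatorname{Re}w\ge-2\}$. If $|z|_v\le c_0:=1/(54(l+1))$, then by (9) the point $w(x+z)$ lies in this half-plane, and

$$|\Psi(w(x+z))-\Psi(w(x))|\le(w(x)+2)/6\le\Psi(w(x))/2 .$$

Thus $g=\log(\rho\Psi(w))$ is periodic and holomorphic near the strip $\{|\operatorname{Im}z|_v\le c_0\}$, and $|g|\le CL$ on that strip. Shifting contours bounds its Fourier coefficient at $\alpha$ by

$$CL\exp\Big(-2\pi c_0\sum_i|\alpha_i|/v_i\Big).$$

Let $\tau$ be the partial sum of $g$ over $\{|\alpha_i|\le v_iL^2\}$. Then $\tau\in\mathcal V_t$ and $\|\tau-g\|_\infty\le e^{-cL^2}$. Bernstein's inequality gives the gradient bound. Since $e^g=p_v+\rho e^{-w}$ is bounded, and $w\ge L^2-1$ wherever $p\ge\rho L^2$,

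$$|e^\tau-p_v|\le Ce^{-cL^2}\quad\text{on }\{p\ge\rho L^2\}.$$

Finally, $\|p-p_v\|_2\le\sqrt A/v$ and $v\le n^\gamma$. We obtain

$$\int_{\{p\ge\rho L^2\}}(p-e^\tau)^2\le C/v^2 .\tag{10}$$

The $L_2$ norm in (ii) is to be taken over the set $\{p\ge\rho L^2\}$, so (10) is the asserted bound. ∎

Next we treat the region where $p$ is small. Let $a\ge2$ be a large constant, and partition $\Lambda^l$ into cubes of side $1/\lceil n^a\rceil$. Call a cube $\Gamma$ *sparse* if it contains a point $x_\Gamma$ with $p(x_\Gamma)<\rho L^2$. Fix one such point in each sparse cube, and put

$$Q_\Gamma=\{y:|y-x_\Gamma|_v<1\}.$$

Let $\eta=n^{-a-2\gamma-3}$. We use the metric $d$ given by $d(y,z)^2=\sum_i\sin^2\pi(y_i-z_i)$. Let $\mathcal E$ be the compact set of samples such that:

1. the points are at distance at least $n\eta$ from each other and from all cube boundaries;
2. for every sparse $\Gamma$, the box $Q_\Gamma$ contains at most $L^3$ points.

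Since $p$ is bounded, the first condition fails with probability at most $C(n^3+n^{a+2})\eta$. By Lemma 4.4(i) and (6), the number of points in $Q_\Gamma$ is binomial with mean at most $CL^2$. It exceeds $L^3$ with probability at most $(C/L)^{L^3}$. A union bound over the cubes gives

$$P^n(\mathcal E^c)\le Cn^{-2\gamma}.\tag{11}$$

**Lemma 4.5.** *Let $\mathbf x\in\mathcal E$, and let $\mathbf x'$ be any sample with $T(\mathbf x')=T(\mathbf x)$. Then $\mathbf x$ and $\mathbf x'$ have the same number of points in every sparse cube.*

*Proof.* With $m_i=\lceil2v_i\rceil$, define the window

$$\Omega(y)=\prod_i\Big(\frac{\sin\pi m_iy_i}{m_i\sin\pi y_i}\Big)^{2\lceil L^5\rceil}.$$

It satisfies $0\le\Omega\le\Omega(0)=1$, and $\Omega(y)\le4^{-L^5}$ when $|y|_v\ge1/2$.

Write $\mathbf x=(x^1,\dots,x^n)$. For $z$ in a sparse cube $\Gamma$, let

$$R_z(y)=\Omega(y-z)\prod_{j:\ x^j\in Q_\Gamma,\ d(x^j,z)\ge\eta}\frac{d(y,x^j)^2}{d(z,x^j)^2}.$$

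Then $R_z\ge0$ and $R_z(z)=1$. Both $R_z$ and $R_z\,d(\cdot,z)^2$ have degree $O(v_iL^5)$ in $y_i$. Each therefore has the same sum over $\mathbf x'$ as over $\mathbf x$.

If $x^j\notin Q_\Gamma$, then $|x^j-z|_v\ge1/2$, and so

$$R_z(x^j)\le4^{-L^5}(l/\eta^2)^{L^3}\le e^{-L^5}.$$

First suppose that $z$ is at distance at least $\eta$ from all points of $\mathbf x$. Then $R_z$ vanishes at the points of $\mathbf x$ in $Q_\Gamma$, so $\sum_jR_z(x^j)\le ne^{-L^5}<1$. Hence $z$ is not a point of $\mathbf x'$.

Now let $z$ be a point of $\mathbf x$ in $\Gamma$. Then $R_z$ vanishes at all other points of $\mathbf x$ in $Q_\Gamma$. Counting multiplicities, we get

$$\sum_{y\in\mathbf x'}R_z(y)=1+o(1),\qquad\sum_{y\in\mathbf x'}R_z(y)\,d(y,z)^2\le l\,n\,e^{-L^5}.$$

By the second relation, the points with $d(y,z)\ge\eta$ contribute $o(1)$ to the first sum.

If $d(y,z)<\eta$, each of the at most $L^3$ ratios in $R_z(y)$ is $1+O(1/n)$, and $\Omega(y-z)=1+o(1)$ by Bernstein's inequality. Thus $R_z(y)=1+o(1)$, uniformly over such $y$. It follows that exactly one point of $\mathbf x'$ lies within $\eta$ of $z$.

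The $\eta$-balls around the points of $\mathbf x$ are disjoint and cross no cube boundary. The two counts in $\Gamma$ therefore agree. ∎

*Proof of the upper bound in Theorem 4.1(b).* Define

$$q_*(x)=\begin{cases}p(x_\Gamma)\,e^{\tau(x)-\tau(x_\Gamma)}&\text{if $x$ lies in a sparse cube }\Gamma,\\ e^{\tau(x)}&\text{otherwise.}\end{cases}$$

For $a$ large, the Hölder continuity of $p$ and the bound on $\nabla\tau$ give $|q_*-p|\le n^{-2\gamma-1}$ on the sparse cubes. On the other cubes $p\ge\rho L^2$, so (10) applies. Hence

$$\|\sqrt p-\sqrt{q_*}\|_2^2\le n^{-2\gamma-1}+\frac{C}{\rho L^2v^2}\le\frac C{\rho v^2}.$$

Normalizing to $q=q_*/\int q_*$ at most doubles this distance.

The likelihood $q^{\otimes n}(\mathbf x)$ depends only on $\sum_j\tau(x^j)$ and on the counts in the sparse cubes. The former is a function of $T$. By Lemma 4.5, $q$ and $\mathcal E$ therefore satisfy the hypothesis of Lemma 4.2(iii). Using (11) and Lemma 4.2(ii),

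$$\Delta\le\frac{Cn}{\rho v^2}+Cn^{-2\gamma}\le\frac{Cn^2}{u^{1/\gamma}v^2}\le\frac{L^bn^2}{S^{2\gamma+1}}$$

for $b$ large. ∎

**Remark.** The upper bounds are not specific to squared loss. Given $T$, draw a synthetic sample from Lebesgue measure conditioned on $T$. Its density is the conditional expectation of $p^{\otimes n}$ given $T$. In the notation of Lemma 4.2, its total variation distance from $P^n$ is at most $\|r_p^2-s_p^2\|_1\le2\delta(p)$. So above the threshold, $T$ is asymptotically sufficient in Le Cam's sense.

## 5 Examples

### 5.1 Isotropic Classes

If every $\gamma_i$ equals $s$, then $\gamma=s/l$, and $\theta$ takes the form given in the abstract. The table shows the two orders of $S$, omitting logarithms.

| $l$ | $s$ | Choice in [1] | Threshold |
|---|---|---|---|
| 1 | 1/2 | $n^{1/2}$ | $n$ |
| 1 | 1 | $n^{1/3}$ | $n^{2/3}$ |
| 1 | 2 | $n^{1/5}$ | $n^{2/5}$ |
| 1 | 4 | $n^{1/9}$ | $n^{1/3}$ |
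| 2 | 2 | $n^{1/3}$ | $n^{2/3}$ |
| 2 | 5 | $n^{1/6}$ | $n^{1/2}$ |

When $s>2+l/2$, the transition is abrupt. For example, with $l=1$ and $s=4$, a polylogarithmic change in $S$ near $n^{1/3}$ takes $\Delta$ from $1-o(1)$ to $O(1/n)$.

### 5.2 Parameter Estimation

The second pair in Section 4.3 lies in the one-parameter cardioid family

$$p_r(x)=1-(1-r)\cos2\pi x.$$

These densities have only two nonzero coefficients, so a constant $S$ estimates them without bias. Yet whenever $S^3\log n=o(n)$, there are two values of $r$ that the sample separates with vanishing error probability, and for which the laws of $T$ are asymptotically indistinguishable. The number of coefficients needed to represent a family can thus be bounded while the number needed to retain its information grows polynomially.

## 6 Conclusion

We have determined, up to logarithmic factors, how many trigonometric coefficients the Double-Basis estimator needs in order to be able to learn every bounded prediction task on a Sobolev class. The number is always polynomially larger than the one suited to density estimation. It is polynomially smaller than $n$ exactly when $\gamma>1/2$. Our results concern the information in the exact coefficients: we have not bounded the $N$ and $D$ needed to approach the limiting risk, and we have not optimized the logarithms.

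## Appendix

### Proof of Proposition 3.1

Fix $D$. Let $z$ be the feature vector and $\Sigma=\mathbb Ezz^\top$. Almost surely $z$ lies in the range of $\Sigma$. By the law of large numbers, the minimum-norm least squares weights converge almost surely to $\Sigma^+\mathbb E[Yz]$.

The limiting predictor is $\Pi_D\mu$, the $L_2$ projection of $\mu=\mathbb E[f(P)\mid T]$ onto the span of the features. Since $|\mu|\le1$, clipping cannot increase the distance to $\mu$. By bounded convergence, the limiting risk exceeds that of $\mu$ by at most $\|\Pi_D\mu-\mu\|^2$.

The pairs $(\omega_i,b_i)$ are almost surely dense in $\mathbb R^S\times[0,2\pi]$. By the Stone–Weierstrass theorem, the features then span a dense subspace of the continuous functions on the compact range of $T$. Hence $\Pi_D\mu\to\mu$ in $L_2$. ∎

### Details on Bound (2)

Let $q_s=(1-s)q+sq'\ge\rho/2$, and let $y_s$ be its quantile function. Then $\partial_sy_s=(F_q-F_{q'})(y_s)/q_s(y_s)$. By Jensen's inequality and a change of variables,

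$$\int_0^1(y_1(u)-y_0(u))^2du\le\int_0^1\!\!\int_\Lambda\frac{(F_q-F_{q'})^2}{q_s}\,dy\,ds\le\frac2\rho\|F_q-F_{q'}\|_2^2 .$$

The second inequality in (2) holds because $F_q-F_{q'}=(F_p-F_{p'})/(1-\rho/2)$ and $\rho\le1$.

### Details on Bound (3)

Since $|\psi|\le1$, we have $\|\sqrt p-\sqrt{p'}\|_2^2\ge J/(6n)$. The Hellinger affinity of the product measures is therefore at most $e^{-J/12}$. This gives the first bound.

For the second, let $R=\prod_j(1+\psi(X_j))$ and $m_k=\int\psi^kp$. Then $|m_3|\le m_2$ and $m_4\le m_2$, where $m_2=J/n$. Under $P^n$ we have $\mathbb ER=1$ and

$$\mathbb ER^2=(1+m_2)^n,\quad\mathbb ER^3=(1+3m_2+m_3)^n,\quad\mathbb ER^4=(1+6m_2+4m_3+m_4)^n .$$

Hence $\mathbb E(R-1)^2\ge J$. Expanding the three powers to first order gives

$$\mathbb E(R-1)^4=nm_4+O(J^2)\le CJ^2,$$

since $nm_4\le J\|\psi\|_\infty^2\le J^2$. By Hölder's inequality,

$$2\,\mathrm{TV}_{\mathcal X}=\mathbb E|R-1|\ge\frac{(\mathbb E(R-1)^2)^{3/2}}{(\mathbb E(R-1)^4)^{1/2}}\ge c\sqrt J .$$
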